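# Fast Rates at Only One Time Scale: Adaptive Regret without Mixability

Claude

*Autonomous unpublished manuscript*

## Abstract

The portfolio algorithm of Mhammedi and Rakhlin relies on a meta-algorithm for mixable losses, which turns a guarantee for restarted copies of a learner into a guarantee on all intervals at once. We determine how much of this reduction survives for an arbitrary class of bounded convex losses. Let $\rho(n)$ be the cost of aggregating two experts over $n$ rounds. Suppose that a class of comparator strategies can be learned with regret $R(n)$ from any starting time. Up to a factor $O(\ln^2T)$, the guarantees on intervals of length $n$ that can always be met are exactly those lying above one of the curves
$$R(n)+\min\{\rho(n),R(m)\}+R(m)\,n/m,\qquad m\in[T].$$
For the absolute loss and $R(n)=n^\alpha$ with $0<\alpha<1/2$, the fast rate can therefore be kept at only one time scale. Adapting to all scales costs a factor $\widetilde\Theta(T^\theta)$, where $\theta=\alpha(1-\alpha)(1-2\alpha)/(1-2\alpha^2)$. The lower bound holds for all algorithms, and a polynomial gap already appears when predicting arbitrary bits against two known experts.

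## 1 Introduction

In each of $T$ rounds, a learner picks a point $u_t$ in a convex set and then suffers a convex loss $f_t(u_t)$. Its regret on an interval $I\subseteq[T]$ is its loss on $I$ minus that of the best comparator on $I$. Suppose that a base algorithm, whenever it is started, has regret at most $R(n)$ over the next $n$ rounds. Any one interval announced in advance can then be handled at rate $R$. A *strongly adaptive* algorithm [DGS15] handles all intervals at this rate simultaneously, up to polylogarithmic factors.

Mhammedi and Rakhlin [MR22] obtain such an algorithm whenever the losses are mixable. Their meta-algorithm $\mathsf{AdaMix}$ extends earlier work on exp-concave losses [HS07, ZWTZ19]. It removes the leader computation from Ada-BARRONS [LWZ18], which is what makes their portfolio algorithm efficient. They state the reduction for logarithmic $R$, but the argument applies to any rate and any comparators.

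For general bounded convex losses, the known reductions add $\widetilde O(\sqrt n)$ on intervals of length $n$ [DGS15, JOWW17]. This erases every rate faster than $\sqrt n$. The overhead can be reduced under extra structure, such as curvature or small gradients [ZWTZ19, Cut20].

The impossibility results we know of require bandit feedback [DGS15] or an unbounded domain [JC22]. The recent separation in [WZZ26] concerns a different implication, from interval regret to dynamic regret. To our knowledge, no bounded convex problem with full information was known in which strong adaptivity fails.

| Losses | Regret on intervals of length $n$ | Type | Reference |
|---|---|---|---|
| Exp-concave | $R(n)$ | upper | [HS07, ZWTZ19] |
| Mixable | $R(n)$ | upper | [MR22] |
| Bounded convex | $R(n)+\sqrt n$ | upper | [DGS15, JOWW17] |
| Bounded convex | $R(n)+\min\{\rho(n),R(m)\}+R(m)n/m$ | upper and lower | **this work**, Thm. 12 |

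*Table 1: Reductions from a base rate $R$, with logarithmic factors omitted. The learner chooses $m$.*

**Contributions.** Our main result is a lower bound for every class of bounded convex losses. It depends on the losses only through $\rho(n)$, the minimax regret against two arbitrary experts. This quantity is bounded for mixable losses and is of order $\sqrt n$ for the absolute loss.

We show that the learner must commit to a time scale $m$. On longer intervals it does no better than restarting every $m$ rounds. On shorter intervals it pays the full aggregation cost $\rho(n)$, capped at $R(m)$. A meta-algorithm running $O(\ln T)$ base instances matches this trade-off. Hence the reduction of [MR22] extends to all rates with polylogarithmic overhead if and only if $\rho$ is polylogarithmic.

We also give an explicit example with two experts predicting bits. Every interval, taken alone, admits regret $O(n^\alpha)$. Yet any algorithm with regret $\widetilde O(T^\alpha)$ on prefixes suffers $\widetilde\Omega(\sqrt n)$ on intervals of length at most $n$, for all large $n\le T^{2\alpha}$.

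Our lower bounds for bounded losses use either experts that depend on past outcomes, or fixed comparators together with a restricted set of loss sequences. They make no claim about fixed comparators on unrestricted sequences. Cover's loss is mixable, so the portfolio guarantee of [MR22] is unaffected.

**Outline.** §2 gives the definitions and two facts about non-mixable losses. §3 explains the difficulty and sketches the construction. §4 states the lower bounds, the matching algorithm, and the resulting characterization. The appendix contains the proofs.

## 2 Preliminaries

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $\mathcal F$ be a set of continuous convex functions $\mathcal K\to[0,1]$. The environment may choose any sequence in $\mathcal F$. Our main example is the *absolute loss*, where $\mathcal K=[0,1]$ and $f_t(u)=|u-y_t|$ with $y_t\in\{0,1\}$.

A *strategy* maps each history $(f_1,\dots,f_{t-1})$ to a point of $\mathcal K$. Algorithms and comparators (experts) are both strategies, as in [CL06, HRS13]. Write $L_I(\mathsf A)$ for the loss of $\mathsf A$ on $I$. The regret against a known class $\Pi$ is
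$$\mathcal R_I(\mathsf A):=L_I(\mathsf A)-\inf_{\pi\in\Pi}L_I(\pi).$$
We repeatedly use that $\mathcal R_{I\cup J}\le\mathcal R_I+\mathcal R_J$ for adjacent intervals.

**Definition 1.** A *rate* is a nondecreasing function $R\colon\mathbb N\to[1,\infty)$ such that $R(n)/n$ is nonincreasing.

- A class $\Pi$ is *$R$-learnable* if, for every $\tau$, some *base instance* $\mathsf A^\tau$ satisfies $\mathcal R_{[\tau,t]}(\mathsf A^\tau)\le R(t-\tau+1)$ for all $t\ge\tau$ and all loss sequences.
- An algorithm $\mathsf M$ is *$B$-adaptive* if $\mathcal R_I(\mathsf M)\le B(|I|)$ for all intervals $I\subseteq[T]$ and all loss sequences.

We work with deterministic algorithms. By convexity, replacing a randomized algorithm by its mean does not increase its expected loss on a fixed sequence. Our lower bounds therefore also hold for expected regret against oblivious environments.

**Mixability and Two Experts.** The losses are *$\eta$-mixable* if, for every distribution $Q$ on $\mathcal K$, some $u\in\mathcal K$ satisfies $f(u)\le-\eta^{-1}\ln\mathbb E_{x\sim Q}e^{-\eta f(x)}$ for all $f\in\mathcal F$.

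An *aggregator* is shown two arbitrary points of $\mathcal K$ in each round before it plays. Let $\rho(n)$ be one plus the minimax value of its regret against the better of the two sequences, maximized over prefixes of length $0\le t\le n$. Then $\rho\ge1$ is nondecreasing, and some aggregator has regret at most $\rho(n)$ on all these prefixes. The following bounds are classical [CL06]:

- $\rho(n)\le1+\sqrt n$ always;
- $\rho(n)=\Theta(\sqrt n)$ for the absolute loss;
- $\rho(n)\le1+\eta^{-1}\ln2$ for $\eta$-mixable losses.

When $\rho$ is large, the game contains a nearly fair bet with substantial variance.

**Definition 2.** Let $P$ be a finitely supported distribution on $\mathcal F$, let $x_0$ minimize $\mathbb E_{f\sim P}f$ over $\mathcal K$, and let $x_1\in\mathcal K$. Put
$$\Delta:=f(x_0)-f(x_1),\qquad \mu:=-\mathbb E\Delta\ge0,\qquad v:=\mathbb E\Delta^2.$$
We call $(P,x_0,x_1)$ an *$(r,n)$-witness* if $v\ge r\mu+r^2/n$.

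**Lemma 3.** *If $r\ge1$ and $\rho(n)>1+2r$, then an $(r,n)$-witness exists.*

This lemma is a quantitative form of the link between the Bernstein condition and mixability developed in [vEG+15].

**Lemma 4.** *Fix an $(r,n)$-witness and $1\le a\le r/40$. Let $(S_k)$ be the partial sums of independent copies of $\Delta$, and let $\tau:=n\wedge\min\{k:|S_k|\ge a\}$. Then $\Pr[S_\tau\ge a]\ge1/4$.*

**Additional Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $z_+:=z\vee0$. A tilde hides polylogarithmic factors in $T\ge2$.

## 3 Background, Challenges, and Construction Sketch

### 3.1 The $\mathsf{AdaMix}$ Reduction

$\mathsf{AdaMix}$ runs a base instance on each geometric covering interval. For $\eta$-mixable losses, it stays within $O(\eta^{-1}\ln T)$ of every instance [MR22, §4.2]. Any interval splits into $O(\ln T)$ covering intervals, so its regret is $O(R(n)\ln T+\eta^{-1}\ln^2T)$.

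Without mixability, tracking arbitrary instances costs about $\rho(n)$. This alone gives no lower bound for our problem. The learner only has to compete with $\Pi$, and the instances are constrained by all having small regret against that class. Indeed, when $R$ is logarithmic the cost $\rho(n)$ can be avoided altogether (Lemma 10).

### 3.2 An Easy Obstruction for Unbounded Losses

If losses may be unbounded, a conflict between time scales arises even with fixed comparators. Let $\alpha\in(0,1)$ and $q:=1/\alpha-1$. On $[1,\infty)$, consider the losses $f^0(z)=z^{-q}/q$ and $f^1(z)=z$.

Let $k_i$ be one plus the number of past occurrences of $f^i$. The leader regularized by $f^0+f^1$ is $z=1\vee(k_0/k_1)^\alpha$. Within $n$ rounds, an occurrence of $f^1$ lowers $z$ by at most $n^\alpha(k_1^{-\alpha}-(k_1+1)^{-\alpha})$. An occurrence of $f^0$ lowers $f^0(z)$ by at most $\alpha/k_0$. Truncating the comparator at $n^\alpha$ costs at most $n^\alpha/q$. The be-the-leader inequality thus gives regret $O(n^\alpha)$.

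However, an algorithm whose one-round regret never exceeds $m^\alpha-1$ must always play $z\le m^\alpha$. Its regret on the constant sequence $f^0$ is then at least $m^\alpha T/(qm)$.

### 3.3 Paying for Luck with a Risky Bet

With bounded losses no single round is costly, so the obstruction must build up over time. Our experts alternate between *tests* and *payouts*. During a test they all play the safe point $x_0$ and watch the risky point $x_1$. If $x_1$ gains about $h\approx R(m)$, a payout follows. In the payout the experts disagree slightly, and the luckiest one gains about $h$ over $m$ rounds. If $x_1$ instead loses about $h$, the experts play $x_0$ forever.

On an interval of length $n\le m$, one can ignore the tests, since the experts' luck accumulates slowly. On a longer interval, one can play $x_1$ in every test. Each payout is then financed by the preceding test, and at most one test is lost. So every interval is easy on its own.

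These two solutions are incompatible. During a test, small regret on short intervals limits how much the learner can lose relative to $x_0$. Under a witness distribution the learner has no expected gain, so a limit on its losses also limits its winnings. The environment can therefore pass every test while the learner wins little, and the payouts go unfinanced.

## 4 The Optimal Trade-off between Time Scales

We construct the hard classes in §4.1 and the meta-algorithm in §4.2, and combine them in §4.3.

### 4.1 Hard Classes: Tests and Payouts

Fix $x_0,x_1\in\mathcal K$ and $h\ge1$, and put $\Delta_t:=f_t(x_0)-f_t(x_1)$. The *gain* of a strategy is the loss of $x_0$ minus its own loss.

Time is divided into alternating tests and payouts, beginning with a test. The *score* of a test is the sum of $\Delta_t$ over its rounds so far.

- During a test, all experts play $x_0$.
- When the score is at least $2h$, the test is *passed*. A payout of fixed length follows, and then a new test.
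- When the score is at most $-2h$, the test is *failed*. All experts play $x_0$ from then on.

The type of each round is determined by the earlier losses. The next two lemmas apply to both kinds of payout that we use. The first shows that betting on the tests suffices on long intervals.

**Lemma 5.** *Suppose that some rule, started at any round of a payout, keeps its regret at most $2h$ throughout the rest of that payout. Let $\mathsf B^\tau$ start at round $\tau$, use this rule afresh in each payout, play $x_1$ in tests, and play $x_0$ otherwise. Then $\mathcal R_{[\tau,t]}(\mathsf B^\tau)\le7h$ for all $t\ge\tau$.*

The second shows that a learner with small regret on short intervals cannot collect the winnings.

**Lemma 6.** *Let $(P,x_0,x_1)$ be an $(r,n)$-witness, and let $1\le a\le h\wedge(r/40)$. Suppose that $\mathsf M$ always has regret at most $b\ge0$ on intervals of $[T]$ of length at most $n$. Consider any history at which a test is about to begin and at least $3hn/a$ rounds remain. Then some continuation of at most $3hn/a$ rounds ends by passing the test and gives $\mathsf M$ a gain of at most $9bh/a$.*

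With suitable payouts, these lemmas give a lower bound for every class of losses.

**Proposition 7.** *Let $R$ be a rate, let $T\ge5m$, and suppose that $H:=\rho(n)\wedge R(m)\ge160R(n)$. There is a $13R$-learnable class with the following property. Any algorithm whose regret on intervals of length at most $n$ never exceeds $H/5760$ has regret at least $R(m)T/(80m)$ on a prefix of some sequence of length $T$.*

For the absolute loss, a single pair of experts is hard at all horizons.

**Theorem 8 (Two Experts).** *Consider the absolute loss and let $\alpha\in(0,1/2)$. There is a $10n^\alpha$-learnable class of two experts, depending only on $\alpha$, with the following property. Let $N,m,n$ be positive integers with $6400\le n\le m^{2\alpha}$ and $T\ge242Nm$. Any algorithm whose regret on intervals of length at most $n$ never exceeds $\sqrt{n/N}/5760$ has regret at least $m^\alpha\sqrt N/8$ on a prefix of some sequence of length $T$.*

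For $m=\lfloor T/(242N)\rfloor$, the last bound is of order $T^\alpha N^{1/2-\alpha}$. Taking $N$ polylogarithmic shows that regret $\widetilde O(T^\alpha)$ on prefixes forces regret $\widetilde\Omega(\sqrt n\wedge T^\alpha)$ on intervals of length at most $n$, for every $n\ge6400$. Theorem 12 below, with $m=T$, matches this.

Alternatively, take $n\asymp m^{2\alpha}$ and $N^{1-\alpha}\asymp m^{\alpha(1-2\alpha)}$. Then every algorithm exceeds $|I|^\alpha$ on some interval $I$ by a factor
$$\Omega(N^{1/2-\alpha})=\Omega\big(T^{\alpha(1-2\alpha)^2/(2-4\alpha^2)}\big).$$
We do not know whether this last exponent is optimal for two experts.

The example can also be stated with fixed comparators.

**Corollary 9.** *There is a set of sequences of linear losses on the simplex with three vertices on which the fixed points of the simplex are $11n^\alpha$-learnable, and on which the lower bound of Theorem 8 holds with interval lengths and horizon doubled.*

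### 4.2 A Meta-Algorithm for Bounded Convex Losses

Fix an $R$-learnable class and $m\in[T]$, and let $\bar R:=R(m)$. The first component controls intervals of length about $m$ or more. Like [LWZ18, ZAK22], it restarts when its regret is nonpositive. It detects such moments without computing a leader: if two low-regret algorithms have very different losses, then their mixture has nonpositive regret.

> **Algorithm 1: $\mathsf W_k$, run for at most $2^k\wedge m$ rounds.** $\mathsf W_0$ is a fresh base instance. For $k\ge1$, repeat the following epoch.
> 1. Start a base instance $\mathsf A$. Let $\mathsf V$ run $\mathsf W_{k-1}$ from now, and run it afresh $2^{k-1}$ rounds later.
> 2. Play $\frac23\mathsf A+\frac13\mathsf V$. Let $D$ be the loss of $\mathsf V$ minus that of $\mathsf A$ in this epoch so far.
> 3. End the epoch once $D\notin(-3\bar R,6\bar R)$.

Let $\mathsf W$ run $\mathsf W_{\lceil\log_2m\rceil}$ afresh every $m$ rounds.

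**Lemma 10.** *On every interval $I$, we have $\mathcal R_I(\mathsf W)\le O(\bar R\ln T)+2\bar R|I|/m$.*

The second component improves an incumbent $\mathsf X$ using a challenger $\mathsf Y$, at almost no cost relative to $\mathsf X$. It is the phased aggression scheme of [EKMW08], run with an aggregator for the given losses.

> **Algorithm 2: $\mathsf{Merge}_n(\mathsf X,\mathsf Y)$, run for at most $n\le T$ rounds.** Let $r:=\rho(n)$, $J:=\lceil\log_2(rT)\rceil$ and $\lambda_j:=2^{j-J}$. In stage $j=0,\dots,J$:
> 1. Start an aggregator $\mathsf C$ for $\mathsf X,\mathsf Y$ with regret at most $r$, and play $(1-\lambda_j)\mathsf X+\lambda_j\mathsf C$.
> 2. Let $g$ be the loss of $\mathsf X$ minus that of $\mathsf Y$ in this stage so far. If $j<J$, end the stage once $g\ge2r$.

**Lemma 11.** *On every prefix of its run, the output $\mathsf Z$ of Algorithm 2 satisfies*
$$L(\mathsf Z)\le L(\mathsf X)+1/T\qquad\text{and}\qquad L(\mathsf Z)\le L(\mathsf Y)+O(\rho(n)\ln T).$$

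### 4.3 Final Algorithm and Characterization

A *block of level $k$* is an interval $((i-1)2^k,i2^k]$. We nest the merges over levels, as in [DM19], but only over those levels at which aggregation costs at most $R(m)$.

> **Algorithm 3.** Let $K$ be the largest integer $k\ge0$ with $2^k\le T$ and $\rho(2^k)\le R(m)$, or $K=-1$ if there is none. Set $\mathsf M_{K+1}:=\mathsf W$. For $k=K,\dots,0$, let $\mathsf M_k$ run $\mathsf{Merge}_{2^k}(\mathsf M_{k+1},\mathsf A^\tau)$ on each block of level $k$, where $\tau$ is the block's first round. Play $\mathsf M_0$.

This algorithm keeps $O(\ln T)$ base instances active and never evaluates the loss of the best expert.

**Theorem 12.** *For any $(\mathcal K,\mathcal F)$ and any rate $R$, define*
$$B_m(n):=R(n)+\big(\rho(n)\wedge R(m)\big)+R(m)\,n/m.$$

**I)** *For every $m\in[T]$ and every $R$-learnable class, Algorithm 3 is $O(\ln^2T)\cdot B_m$-adaptive. The implied constant is universal.*

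**II)** *Let $B\ge R$ be a rate such that every $13R$-learnable class admits a $B$-adaptive algorithm. Then there is an $m\in[T]$ such that $B(n)\ge B_m(n)/12000$ for all $n\in[T]$.*

Define the *price of adaptivity* $\kappa_R(T)$ as the infimum of the $\kappa\ge1$ for which every $13R$-learnable class admits a $\kappa R$-adaptive algorithm.

**Corollary 13.** **I)** *If $\rho(n)=\Theta(n^\gamma)$ and $R(n)=n^\alpha$ with $0<\alpha<\gamma$, then*
$$\kappa_R(T)=\widetilde\Theta(T^\theta),\qquad\theta=\frac{\alpha(1-\alpha)(\gamma-\alpha)}{\gamma-\alpha^2}.$$

**II)** *For every $(\mathcal K,\mathcal F)$,*
$$\Omega\big(\rho(\lfloor\sqrt T\rfloor)\big)\le\sup_R\kappa_R(T)\le O\big(\rho(T)\ln^2T\big).$$
*In particular, the price is polylogarithmic uniformly over rates if and only if $\rho$ is polylogarithmic.*

For example, the rate $n^{1/3}$ under the absolute loss has price $\widetilde\Theta(T^{2/21})$. In the setting of part I, the relation $B_m(n)=\widetilde O(n^\alpha)$ holds only for polylogarithmic $n$ and for $n=\widetilde\Theta(m)$. This is the sense in which a fast rate survives at only one time scale.

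## A Technical Lemmas

**Proof of Lemma 3.** Suppose that no witness exists. Let $P$ be finitely supported, with minimizer $x_0$, and let $x_1$ be arbitrary. Since $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E_P\,e^{(f(x_0)-f(x_1))/r}\le1-\mu/r+v/r^2\le1+1/n.\tag{1}$$
Given points $z_1,z_2\in\mathcal K$ and a probability vector $(q_1,q_2)$, define
$$\Lambda(u,f):=\sum_{i=1}^2q_i\,e^{(f(u)-f(z_i))/r}.$$
This function is continuous and convex in $u$. By (1), $\min_u\mathbb E_P\Lambda(u,f)\le1+1/n$ for every finitely supported $P$. For each finite subset of $\mathcal F$, the minimax theorem therefore gives a point $u$ with $\Lambda(u,f)\le1+1/n$ on that subset. By compactness of $\mathcal K$, one point works for all of $\mathcal F$.

Let the aggregator play such a point, with $q_i\propto e^{Y_i/r}$, where $Y_i$ is its current regret against sequence $i$. The sum $e^{Y_1/r}+e^{Y_2/r}$ starts at $2$ and grows by a factor of at most $1+1/n$ per round. Thus $Y_i\le r\ln(2e)\le2r$ during the first $n$ rounds. This contradicts $\rho(n)>1+2r$. ∎

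**Proof of Lemma 4.** The witness condition gives $\mu\le v/r$ and $vn\ge r^2$. Also, $|S_\tau|\le a+1\le2a$. For $k<\tau$, the conditional mean of $S_{k+1}^2-S_k^2$ is
$$v-2\mu S_k\ge v(1-2a/r)\ge v/2.$$
Optional stopping gives $\mathbb E\tau\le8a^2/v$. Consequently,
$$\mathbb ES_\tau=-\mu\,\mathbb E\tau\ge-\frac{8a^2}{r}\ge-\frac a5,\qquad q:=\Pr[|S_\tau|<a]\le\frac{\mathbb E\tau}{n}\le\frac{8a^2}{r^2}\le\frac1{200}.$$
With $p:=\Pr[S_\tau\ge a]$, we also have $\mathbb ES_\tau\le2ap+aq-a(1-p-q)$. Hence $3p\ge4/5-2q\ge3/4$. ∎

## B Proofs of the Lower Bounds

**Proof of Lemma 5.** Cut $[\tau,t]$ at the boundaries of tests and payouts. On a piece of a test, the regret of $\mathsf B^\tau$ equals the initial score minus the final score. The pieces contribute as follows.

- A piece of a payout contributes at most $2h$.
- An entire passed test contributes at most $-2h$. A final segment of a passed test contributes at most $0$.
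- At most one piece of a test does not end with a pass. It contributes at most $4h+1$.
- Rounds after a failure contribute $0$.

An entire passed test lies between any two consecutive payout pieces. The total is therefore at most $2h+4h+1\le7h$. ∎

**Proof of Lemma 6.** Consider a moment in the test at which the score is nonnegative. Draw losses independently from $P$ until the score has moved by at least $a$, or $n$ rounds have elapsed, or the test is passed. Since $a\le h$, all these rounds belong to the test.

Call the draw *successful* if it ends with a pass or with the score increased by at least $a$. By Lemma 4, this has probability at least $1/4$.

Let $G$ be the gain of $\mathsf M$ on these rounds. The point $x_0$ minimizes the expected loss, so optional stopping gives $\mathbb EG\le0$. All experts play $x_0$ in these rounds, so the regret assumption gives $G\ge-b$ on every outcome. Thus $G+b$ is nonnegative with mean at most $b$, and some successful outcome has $G\le3b$.

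Append that outcome to the history and repeat. The score is nonnegative after each step, and the test is passed after at most $\lceil2h/a\rceil\le3h/a$ steps. Each step takes at most $n$ rounds and gives $\mathsf M$ a gain of at most $3b$. ∎

**Proof of Proposition 7.** Set
$$r:=\rho(n)/4,\qquad a:=H/160,\qquad h:=\lfloor R(m)\rfloor,\qquad\ell:=\lceil m/h\rceil.$$
Then $r\ge40$ and $1\le R(n)\le a\le h\wedge(r/40)$. Lemma 3 provides an $(r,n)$-witness $(P,x_0,x_1)$. Since $v\le1$, we have $a\le r^2\le n$. Since $R(m)>R(n)$, we have $m>n$. Therefore
$$\frac hm\le\frac{R(m)}m\le\frac{R(n)}n\le\frac an\le1.\tag{2}$$

*The class.* A payout consists of $h$ slots of $\ell$ rounds each, so its length is at most $m+h\le2m$. A round in a slot is *free* if the sum of $(\Delta_s)_+$ over the earlier rounds of that slot is less than $1$. For each $\sigma\in\{0,1\}^{\mathbb N}$, there is an expert that plays $x_{\sigma_t}$ if round $t$ is free and $x_0$ otherwise.

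On any interval, the gain of the best expert is the sum of $(\Delta_t)_+$ over its free rounds. An entire slot contributes at most $2$ to this sum, and at least $1\wedge\sum_{t\in\text{slot}}(\Delta_t)_+$.

*Learnability.* Playing $x_0$ has regret at most $2h$ on any part of a payout, so Lemma 5 applies. Let $\mathsf A^\tau$ play $x_0$ for $m$ rounds and then follow $\mathsf B^{\tau+m}$.

An interval of length $k\le m$ meets at most $k/\ell+2$ slots. The regret after $k\le m$ rounds is thus at most
$$2kh/m+4\le2R(k)+4\le6R(k).$$
After $k>m$ rounds, it is at most $6R(m)+7h\le13R(k)$.

*The lower bound.* Let $\mathsf M$ satisfy the assumption with $b:=H/5760=a/36$. Generate $N:=\lfloor T/(5m)\rfloor$ pairs of a test and a payout. Pass each test with the continuation from Lemma 6, and draw the losses in each payout independently from $P$.

By (2), a test takes at most $3hn/a\le3m$ rounds, so all pairs fit in $[T]$. The algorithm gains at most $9bh/a=h/4$ in each test, and at most $0$ in expectation in each payout.

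It remains to bound the gain of the best expert. Since $|\Delta|\le1$ and $r\ge1$,
$$\mathbb E\Delta_+=\frac{\mathbb E|\Delta|-\mu}2\ge\frac{v-\mu}2\ge\frac{r^2}{2n}.$$
By (2), $\ell\ge n/a$, so $\ell\,\mathbb E\Delta_+\ge r^2/(2a)\ge1$. For numbers $z_i\in[0,1]$ we have $1\wedge\sum_iz_i\ge1-\prod_i(1-z_i)$. The expected contribution of a slot is therefore at least
$$1-(1-\mathbb E\Delta_+)^\ell\ge1-1/e\ge1/2.$$
So the best expert gains at least $h/2$ per payout in expectation. The expected regret on the generated prefix is at least
$$N\Big(\frac h2-\frac h4\Big)\ge\frac T{10m}\cdot\frac{R(m)}8.$$
Some realization has at least this regret. ∎

**Proof of Theorem 8.** *The class.* Both experts predict $0$ up to and including the first round with outcome $1$. We call these rounds the preamble and let $m$ be their number.

The experts then follow the schedule of §4.1 with $x_0=1/2$, $x_1=1$ and $h=m^\alpha$. A payout lasts $m$ rounds. During it, the experts predict $1/2+\epsilon$ and $1/2-\epsilon$, where $\epsilon:=h/(2\sqrt m)\le1/2$.

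*Learnability.* A base instance copies the experts during the preamble, so we may assume that it starts afterwards. The prediction $1/2+\epsilon z$ gains $\epsilon z(2y_t-1)$. Projected gradient descent on $z\in[-1,1]$, with step sizes $1/\sqrt t$ and gradients in $[-1,1]$, has regret at most $3\sqrt k$ after any $k$ rounds [Zin03, Thm. 1]. This gives a payout rule whose regret after $k\le m$ rounds is at most
$$3\epsilon\sqrt k=\tfrac32m^\alpha\sqrt{k/m}\le\tfrac32k^\alpha\le2h.$$

For its first $m$ rounds, $\mathsf A^\tau$ uses this rule in payouts and plays $1/2$ elsewhere. These rounds meet at most two payouts, so its regret after $k\le m$ rounds is at most $3k^\alpha$. It then follows $\mathsf B^{\tau+m}$. By Lemma 5, its regret after $k>m$ rounds is at most $3m^\alpha+7h\le10k^\alpha$.

*The lower bound.* Let $P$ be a fair bit. Then $\mu=0$ and $v=1/4$, so $(P,x_0,x_1)$ is a $(\sqrt n/2,n)$-witness. Take $a:=\sqrt n/80\in[1,h]$ and $b:=\sqrt{n/N}/5760$.

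Generate a preamble of length $m$, followed by $N$ pairs of a test and a payout. Pass the tests using Lemma 6, and fill the payouts with independent fair bits. A test takes at most $240h\sqrt n\le240m$ rounds, so the total length is at most $242Nm$.

In the preamble, the algorithm beats the experts by at most $1$. Afterwards, its expected gain is at most $9Nbh/a=h\sqrt N/8$.

The better expert gains $\epsilon|S|$, where $S$ is a sum of $Nm$ independent signs. Hölder's inequality and $\mathbb ES^4\le3(Nm)^2$ give $\mathbb E|S|\ge\sqrt{Nm/3}$. Since $h\ge80$, the expected regret is at least
$$\frac{h\sqrt N}{\sqrt{12}}-\frac{h\sqrt N}8-1\ge\frac{h\sqrt N}8.\qquad∎$$

**Proof of Corollary 9.** Let $\pi_t^\pm$ be the predictions of the two experts. To each bit sequence, associate the loss vector $(0,0,1)$ in round $2t-1$ and the loss vector
$$\big(|\pi_t^+-y_t|,\ |\pi_t^--y_t|,\ |1-y_t|\big)$$
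in round $2t$. On any interval, the third vertex beats the first by at most $1$.

The base instances of Theorem 8 only use convex combinations of $\pi_t^+$, $\pi_t^-$ and $1$, and the absolute loss is affine on $[0,1]$. They can therefore be run on the simplex in even rounds, with the first vertex played in odd rounds. Their regret is at most $10n^\alpha+1$.

Conversely, an algorithm on the simplex defines a bit predictor by mixing the three predictions with its even-round weights. The predictor's regret on $[s,t]$ is at most the algorithm's regret on $[2s-1,2t]$, so Theorem 8 applies. ∎

## C Proofs of Lemmas 10 and 11

**Proof of Lemma 10.** No base instance runs for more than $m$ rounds, so each has regret at most $\bar R$ on the prefixes of its run. We show by induction that $\mathsf W_k$ has regret at most $2\bar R$ on prefixes of its run, and at most $11(k+1)\bar R$ on all subintervals. The case $k=0$ is immediate.

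Let $k\ge1$. Within an epoch, $\mathsf V$ consists of at most two runs of $\mathsf W_{k-1}$. Its regret is thus at most $4\bar R$ on prefixes of the epoch and at most $(11k+2)\bar R$ on subintervals. By convexity, on a prefix $I$ of an epoch,
$$\mathcal R_I(\mathsf W_k)\le\tfrac23\mathcal R_I(\mathsf A)+\tfrac13\mathcal R_I(\mathsf V)\le\min\big\{2\bar R,\ \bar R+\tfrac13D,\ 4\bar R-\tfrac23D\big\}.$$
An epoch ended by Step 3 therefore has nonpositive regret. Subadditivity gives the bound $2\bar R$ on prefixes of the whole run.

On an interval $I$ inside an epoch, $D$ starts below $6\bar R$ and ends above $-3\bar R-1$. Hence
$$\mathcal R_I(\mathsf W_k)\le\mathcal R_I(\mathsf V)+\tfrac23(9\bar R+1)\le(11k+9)\bar R.$$
A general interval consists of one such piece, some completed epochs, and a prefix of an epoch. Its regret is at most $(11k+11)\bar R$, which completes the induction.

Finally, any interval $I$ consists of a subinterval of one run of $\mathsf W_{\lceil\log_2m\rceil}$, followed by at most $|I|/m+1$ prefixes of later runs. Adding their bounds proves the lemma. ∎

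**Proof of Lemma 11.** By convexity, on any prefix of stage $j$,
$$L(\mathsf Z)-L(\mathsf X)\le\lambda_j(r-g_+),\qquad L(\mathsf Z)-L(\mathsf Y)\le(1-\lambda_j)g+\lambda_jr.$$
The first bound is at most $\lambda_jr$, and at most $-\lambda_jr$ for a completed stage. During stage $j$, the total excess over $\mathsf X$ is therefore at most
$$r\Big(\lambda_j-\sum_{i<j}\lambda_i\Big)=r\lambda_0\le1/T.$$
The second bound is at most $3r$, because $g\le2r+1$ when $j<J$, and $\lambda_J=1$. The total excess over $\mathsf Y$ is at most $3r(J+1)=O(\rho(n)\ln T)$. ∎

## D Proofs of Theorem 12 and Corollary 13

**Proof of Theorem 12, part I.** Let $I\subseteq[T]$ have length $n$, and put $H:=\rho(n)\wedge R(m)$. If $K=-1$, then $H=R(m)$ and Lemma 10 suffices.

Otherwise, partition $I$ into its maximal blocks of level at most $K$. There are at most two of each level $k<K$. Those of level $K$ form an interval $Q$, which may be empty.

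Let $E$ be a block of this partition, of level $k$. Apply the first bound of Lemma 11 to its fewer than $2T$ sub-blocks of lower level. This gives $L_E(\mathsf M_0)\le L_E(\mathsf M_k)+2$. We have $2^k\le n$ and $k\le K$, so $\rho(2^k)\le H$. The second bound of Lemma 11 then gives
$$\mathcal R_E(\mathsf M_0)\le R(2^k)+O(\rho(2^k)\ln T)+2\le R(n)+O(H\ln T).\tag{3}$$

If $Q$ contains at most one block, summing (3) over $O(\ln T)$ blocks proves the claim.

Otherwise $2^{K+1}\le n\le T$. Maximality of $K$ gives $\rho(n)>R(m)$, so $H=R(m)$. Applying the first bound of Lemma 11 to all blocks of level at most $K$ in $Q$, and then Lemma 10, we get
$$\mathcal R_Q(\mathsf M_0)\le\mathcal R_Q(\mathsf W)+2\le O(H\ln T)+2R(m)n/m.$$
Adding (3) for the remaining blocks yields
$$\mathcal R_I(\mathsf M_0)\le O\big(R(n)\ln T+H\ln^2T\big)+2R(m)n/m.\qquad∎$$

**Proof of Theorem 12, part II.** Let $m_*$ be the least $m\in[T]$ with $R(m)T/m\le80B(T)$. It exists because $m=T$ qualifies. Fix $n\in[T]$. We bound the three terms of $B_{m_*}(n)$.

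The first term is $R(n)\le B(n)$. Since $B$ is a rate, the third satisfies
$$R(m_*)n/m_*\le80B(T)n/T\le80B(n).$$

If $m_*=1$, the middle term is at most $R(1)\le B(n)$. Otherwise let $m:=m_*-1$, so that
$$R(m)T/m>80B(T)\ge80R(m).\tag{4}$$
In particular, $T\ge5m$. Put $H:=\rho(n)\wedge R(m)$ and suppose that $B(n)\le H/5760$. Then $H\ge160R(n)$, and Proposition 7 applies. On its class, a $B$-adaptive algorithm would have regret at least $R(m)T/(80m)$ on some prefix. By (4) this exceeds $B(T)$, a contradiction.

Thus $H<5760B(n)$. Since $R(m_*)\le2R(m)$, the middle term is at most $11520B(n)$. Adding the three terms gives $B_{m_*}(n)\le12000B(n)$. ∎

**Proof of Corollary 13.** Apply part I of Theorem 12 with the rate $13R$, and part II with $B=\kappa R$. They show that $\kappa_R(T)$ lies between $\Omega(\kappa^*)$ and $O(\kappa^*\ln^2T)$, where
$$\kappa^*:=\min_{m\in[T]}\max_{n\in[T]}\frac{B_m(n)}{R(n)}.$$

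For part I, the ratio $(n^\gamma\wedge m^\alpha)/n^\alpha$ is largest at $n\asymp m^{\alpha/\gamma}\le T$. The ratio of the third term to $n^\alpha$ is largest at $n=T$. Hence
$$\kappa^*\asymp\min_{m\in[T]}\Big(m^{\alpha(1-\alpha/\gamma)}+(T/m)^{1-\alpha}\Big).$$
The two terms balance at $m\asymp T^{\gamma(1-\alpha)/(\gamma-\alpha^2)}$, where both are of order $T^\theta$.

For part II, choosing $m=T$ gives $\kappa^*\le2+\rho(T)$ for every rate. For the lower bound, let $k:=\lfloor\sqrt T\rfloor$ and $r:=\rho(k)\le2\sqrt k$, and consider the rate $R(n):=1\vee((n/k)\wedge r)$.

- If $m\ge kr$, then $B_m(k)/R(k)\ge r$.
- If $m<kr$, then $R(m)/m\ge1/k$, so $B_m(T)/R(T)\ge T/(kr)\ge k/r\ge r/4$.

Thus $\kappa^*\ge\rho(k)/4$ for this rate. ∎
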